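# Longest Hamiltonian Circuits in the Metric of a Planar Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points be vertices of an undirected planar graph with positive edge lengths, with distances measured along shortest paths. We construct, in $O(n^4)$ operations, a Hamiltonian circuit on these points whose length is at least $1-O(n^{-1/4})$ times the weight of a maximum assignment. This gives a polynomial time approximation scheme for the longest circuit. The exact problem is NP-hard, and the exponent $1/4$ in the comparison with the assignment cannot be raised above $1/3$. The approximation scheme extends to graphs excluding any fixed minor, but already for treewidth 3 the relative gap to the assignment can be of order $1/\log n$.

**Key words:** Maximum Traveling Salesman Problem, planar graph, combinatorial rank, approximation scheme

## 1. Introduction

Barvinok [2] found a polynomial time approximation scheme for the longest Hamiltonian circuit in a fixed normed space, and pointed out that the problem is MAX SNP-hard for general metrics. He traced the difference to the *combinatorial rank*: distances in a polyhedral norm have the form $w_{ij}=\max\{h_i^s+v_j^s: s=1,\dots,r\}$ with $r$ independent of the number of points. One consequence is that among any $r+1$ arcs, two attain the maximum at the same $s$. These two can trade their heads without losing weight.

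We ask what remains of this property, and of the approximation scheme, when the distances come from a planar graph. Such metrics need not resemble any normed space of fixed dimension, as the leaves of a star show.

Graphs are simple, connected and undirected, with positive edge lengths, and $d$ is the shortest path distance. The *distance matrix* of vertices $P_1,\dots,P_n$ is $W=(w_{ij})$, where $w_{ij}=d(P_i,P_j)$. The graph may have other vertices. We call $W$ *planar* if the graph is planar. Let $S_n$ be the symmetric group, let $H_n\subset S_n$ be the set of $n$-cycles, and put

$$c(W)=\max_{g\in H_n}\sum_{i=1}^n w_{i,g(i)},\qquad a(W)=\max_{g\in S_n}\sum_{i=1}^n w_{i,g(i)}\ \ge\ c(W).$$

**(1.1) Theorem.** *There are an absolute constant $C$ and an algorithm which, given a planar $n\times n$ distance matrix $W$, constructs in $O(n^4)$ arithmetic operations a Hamiltonian circuit of weight at least $(1-Cn^{-1/4})\,a(W)$. Consequently, for $0<\delta<1$, a circuit of weight at least $(1-\delta)\,c(W)$ can be constructed in $O(n^4)+2^{O(\delta^{-4})}$ operations.*

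The algorithm uses only $W$ and does not need the graph. As far as we know, the best previous guarantee for planar metrics was the factor $7/8$, valid for all metrics [9]. Exact polynomial algorithms are known for fixed polyhedral norms [3]. Approximation schemes that patch the cycles of an assignment go back to Serdyukov [15], and Shenmaier [16] obtained one for bounded doubling dimension. Planar metrics have unbounded doubling dimension.

**(1.2) Theorem.** *(a) Computing $c(W)$ for a given set of vertices of a planar graph with unit edge lengths is NP-hard. In particular, there is no fully polynomial approximation scheme unless P = NP.*

*(b) For even $n\to\infty$ there are planar $n\times n$ distance matrices $W\neq 0$ with $c(W)\le(1-n^{-1/3-o(1)})\,a(W)$.*

Thus the best exponent lies between $1/4$ and $1/3$. We do not determine it. It is not $1/2$, the value that a two-dimensional grid suggests.

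**(1.3) Theorem.** *(a) Fix $t$. On distance matrices of graphs with no $K_t$ minor, the algorithm of Theorem 1.1 returns a circuit of weight at least $(1-o(1))\,a(W)$ as $n\to\infty$. Hence these metrics also admit a polynomial time approximation scheme.*

*(b) For $n=2^{q+1}$, $q\ge1$, there is an $n\times n$ distance matrix $W\ne0$ of a graph of treewidth at most 3 with $c(W)\le\bigl(1-\frac1{3q+2}\bigr)a(W)$.*

Part (a) is a short deduction from a theorem of Bourneuf and Pilipczuk [4]. Part (b) shows that excluding a minor does not by itself give a power of $n$.

Most of the work lies in Theorem 5.1, which bounds the number of pairs that cannot trade their ends cheaply. A special case says that a planar graph has only $O(\epsilon^{-4})$ pairs $(u_i,v_i)$ with $d(u_i,v_i)\ge1$ and $d(u_i,v_j)\le1-\epsilon$ for $i\ne j$. Our examples have $\epsilon^{-3+o(1)}$ such pairs. The closest earlier result is a bound polynomial in $1/\epsilon$ for these "comatchings", obtained in [8] for the study of coresets. Together with Lemma 2.2 it would give some power of $n$ in Theorem 1.1. Our proof does not use it.

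Section 2 introduces exchanges. Sections 3 and 4 contain the planar arguments. Theorems 1.1, 1.2 and 1.3 are proved in Sections 5, 6 and 7.

**(1.4) Notation.** Planar graphs are drawn on the sphere. We write $C_1,C_2,\dots$ for absolute constants.

## 2. Preliminaries. Exchanges

**(2.1) Definitions.** Consider a family of pairs of vertices $(u_i,v_i)$, $i=1,\dots,N$. We call the $u_i,v_i$ *terminals*, and $\ell_i=d(u_i,v_i)$ the *length* of the $i$-th pair. An *exchange* is a cyclic sequence $(i_1,\dots,i_L)$ of $L\ge2$ distinct indices. With $i_{L+1}=i_1$, its *loss* is

$$\sum_{t=1}^L\bigl(\ell_{i_t}-d(u_{i_t},v_{i_{t+1}})\bigr),$$

and its *mean loss* is the loss divided by $L$. For $\eta>0$, the family is *$\eta$-rigid* if every exchange has mean loss at least $\eta$. This property passes to subfamilies. Let $Q_{ij}$ denote a shortest path from $u_i$ to $v_j$.

**(2.2) Lemma.** *(a) The loss of the exchange $(i,j)$ is at most $2\ell_i$.*

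*(b) For an $\eta$-rigid family there are numbers $\alpha_i,\beta_i$ such that $\alpha_i+\beta_i=\ell_i$ and $d(u_i,v_j)\le\alpha_i+\beta_j-\eta$ for $i\ne j$.*

*Proof.* Part (a) follows from $\ell_j\le d(u_j,v_i)+\ell_i+d(u_i,v_j)$. For (b), the complete directed graph with arc costs $\ell_i-d(u_i,v_j)-\eta$ has no negative cycle. So there are potentials $\beta_i$ with $\beta_i-\beta_j\le\ell_i-d(u_i,v_j)-\eta$. Put $\alpha_i=\ell_i-\beta_i$. □

**(2.3) Lemma.** *Let $i,j,k$ be distinct indices of an $\eta$-rigid family. Then $Q_{ij}$ and $Q_{ji}$ are disjoint, and some two of $Q_{ij},Q_{jk},Q_{ki}$ are disjoint.*

*Proof.* If $Q_{ij}$ meets $Q_{ji}$, swapping their ends at a common vertex shows that $(i,j)$ has loss at most 0.

Suppose that the three paths meet pairwise, and choose a common vertex for each two of them. This cuts each path into three pieces, possibly of length zero. The middle pieces form a triangle, and the other pieces attach two terminals to each corner. For the pairs $i,j,k$ there are three possibilities:

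- each pair is attached to a single corner;
- one pair is attached to a single corner, and both others join the two remaining corners;
- the three pairs correspond to the three sides.

In each case all three pairs can be joined using each piece at most once. In the second case one pair uses one side and another uses the other two sides. Hence $(i,j,k)$ has loss at most 0, a contradiction. □

## 3. Pairs Separated by a Short Cycle

In the next two lemmas the graph is drawn in a closed disc whose boundary is a simple cycle $Z$ of the graph, of length $\lambda$.

If all edges have unit length and $Z=(p_1,\dots,p_\lambda)$, the *pattern* of a vertex $w$ is the sequence $x_t(w)=d(w,p_{t+1})-d(w,p_t)$, with indices modulo $\lambda$. Li and Parter [10] bounded the number of patterns by $O(\lambda^3)$. We claim no novelty for the following quadratic bound (cf. [5]).

Two $k$-subsets $I,J$ of $\{1,\dots,m\}$ are *weakly separated* if no four elements in cyclic order belong alternately to $I\setminus J$ and $J\setminus I$. We use the theorem that a family of pairwise weakly separated $k$-subsets has at most $k(m-k)+1$ members [14, 12].

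**(3.1) Lemma.** *If all edges have unit length, there are at most $\lambda^2+1$ patterns.*

*Proof.* Let $I(w)\subset\{1,\dots,2\lambda\}$ contain $2t-1$ when $x_t(w)\ge0$ and $2t$ when $x_t(w)=1$. This set determines the pattern and has $\sum_t(x_t(w)+1)=\lambda$ elements. It suffices to show that any two sets $I(u),I(u')$ are weakly separated.

If they are not, the function $f(w)=d(u,w)-d(u',w)$ rises, falls, rises and falls on four edges of $Z$, in cyclic order. Deleting these edges leaves four arcs. Choose a maximum point of $f$ on each arc that follows a rise, and a minimum point on each of the other two arcs. Both maxima exceed both minima.

Along a shortest path towards $u'$ the function $f$ does not decrease, and along a shortest path towards $u$ it does not increase. Join the maximum points through $u'$ and the minimum points through $u$. We obtain two disjoint walks in the disc whose ends alternate on the boundary, which is impossible. □

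We need a version that does not depend on the unit of length. Put

$$\sigma(u,u')=\max_{p,q\in Z}\bigl(d(u,p)-d(u,q)-d(u',p)+d(u',q)\bigr).$$

This is a pseudometric, and $\sigma\le2d$.

**(3.2) Lemma.** *For arbitrary edge lengths, if $\sigma(u_i,u_j)\ge\eta>0$ for all distinct $i,j\le N$, then $N\le200(1+\lambda/\eta)^2$.*

*Proof.* By approximation and scaling, assume that the lengths are integers and $\eta\ge100$. Triangulate the disc with edges too long to change any distance. Then subdivide all edges into unit edges, which can only increase the numbers $\sigma(u_i,u_j)$.

Each inner face is now bounded by a simple cycle, of length $m$ say. Fill it with a triangulated cylinder of $m$ layers over this cycle, closed at the top by a cone, all with unit edges. Distances are preserved, because projection of the cylinder to its base does not lengthen paths, and a detour through the apex is longer than $m$.

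We now have a triangulated disc with unit edges. Here $\sigma$ takes integer values and depends only on patterns.

Call $u_i$ *peripheral* if $\sigma(u_i,p)<\eta/3$ for some $p\in Z$. The vertices $p$ belonging to different peripheral $u_i$ are more than $\eta/6$ apart. So at most $1+6\lambda/\eta$ of the $u_i$ are peripheral.

Let $u$ be one of the others, and let $r$ be an even integer with $2\le r\le\eta/3$. Let $S$ be the component of $u$ in the subgraph induced by $\{w:\sigma(u,w)<r\}$. It avoids $Z$. Let $Y$ be the component of the complement of $S$ that contains $Z$, and let $B$ be the set of vertices of $Y$ adjacent to $S$. Every path from $u$ to $Z$ meets $B$, and $\sigma(u,w)\in\{r,r+1\}$ for $w\in B$.

The set $B$ is connected. Indeed, $Y$ and its complement are both connected, so the edges between them form a cycle of the dual graph. This cycle avoids the outer face. Two consecutive edges of it lie on a triangle, so their ends in $Y$ are equal or adjacent.

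Take $w_0\in B$, and choose $p,q\in Z$ so that $\phi(w)=d(w,p)-d(w,q)$ satisfies $\phi(u)-\phi(w_0)\ge r$. Along a shortest path from $u$ to $q$ the function $\phi$ does not decrease. Hence $\phi(w_1)\ge\phi(w_0)+r$ for some $w_1\in B$. Since $\phi$ changes by at most 2 along an edge, it takes more than $r/2$ values on $B$. As $\phi$ depends only on the pattern, $B$ carries more than $r/2$ patterns.

Summing over $r$, we find at least $\eta^2/100$ patterns within $\sigma$-distance $\eta/3+1<\eta/2$ of $u$. These sets of patterns are disjoint for different $u_i$. By Lemma 3.1,

$$N\le1+6\lambda/\eta+100(\lambda^2+1)/\eta^2\le 200(1+\lambda/\eta)^2.\qquad\square$$

A simple cycle $Z$ *separates* a pair unless both terminals lie in the same one of the two open regions bounded by $Z$.

**(3.3) Corollary.** *In a planar graph, a simple cycle of length at most $\lambda$ separates at most $400(1+\lambda/\eta)^2$ pairs of an $\eta$-rigid family.*

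*Proof.* Fix one of the two closed sides of the cycle $Z$, and consider the pairs with $u_i$ on this side and $v_i$ on the other closed side. Let $d'$ be the distance in the subgraph on the fixed side, and define $\sigma$ from $d'$. For these pairs,

$$d(u_i,v_j)=\min_{p\in Z}\bigl(d'(u_i,p)+d(p,v_j)\bigr).$$

Let $p$ attain the minimum for $(u_j,v_i)$, and $q$ for $(u_i,v_j)$. The loss of $(i,j)$ is at most

$$d'(u_i,p)-d'(u_j,p)+d'(u_j,q)-d'(u_i,q)\le\sigma(u_i,u_j).$$

So Lemma 3.2 applies. Add the bounds for the two sides. □

## 4. Pairs with a Common Center

For a vertex $o$, put $h(x)=d(o,x)$ and $\langle x,y\rangle=h(x)+h(y)-d(x,y)$. This is the cost of a detour through $o$.

**(4.1) Lemma.** *Consider an $\eta$-rigid family of $N$ pairs in a planar graph, with all terminals within distance $\rho$ of $o$. Suppose that*

$$\langle u_i,v_j\rangle>\langle u_k,v_k\rangle\quad\text{for all } i\ne j\text{ and all }k.\tag{4.1.1}$$

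*Then $N\le C_1(1+\rho/\eta)^2$.*

*Proof.* We show that every triple of pairs contains one of two configurations, and that Corollary 3.3 makes both configurations rare. Assume $N\ge3$.

*Step 1. Preparation.* Replace the terminals by $2N$ new leaves attached by very short edges, and perturb the lengths so that distinct paths have distinct lengths. This preserves (4.1.1) and changes $\rho,\eta$ arbitrarily little. Keep only the union of the shortest paths among $o$ and the terminals, so that $h\le2\rho$ everywhere. Extend the graph to a triangulation of the sphere by edges of length $5\rho$. These edges lie on no shortest path.

Let $T$ be the tree of shortest paths from $o$, and $T_x$ its path from $o$ to $x$. The terminals are leaves of $T$, and a walk around $T$ orders them cyclically. Regard two terminals as a *chord* of this cyclic order. Two pairs *cross* if their chords do.

*Step 2. For $i\ne j$ and any $k$, the path $Q_{ij}$ does not meet both $T_{u_k}$ and $T_{v_k}$.* Suppose that it meets them at $x$ and $y$, respectively. Since $x,y$ lie on a shortest path from $u_i$ to $v_j$, the triangle inequality gives $\langle u_i,v_j\rangle\le\langle x,y\rangle$. On the other hand,

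$$d(u_k,v_k)\le h(u_k)-h(x)+d(x,y)+h(v_k)-h(y),$$

so $\langle x,y\rangle\le\langle u_k,v_k\rangle$. This contradicts (4.1.1). Taking $k=i$ and $k=j$, we see that $Q_{ij}$ avoids $T_{v_i}$ and $T_{u_j}$, and in particular $o$.

*Step 3. Triples.* We use intersection numbers modulo 2, as in the Hanani–Tutte theorem. If neither of two curves passes through an end of the other, $\gamma\cdot\gamma'$ is the parity of the number of their crossings after a small generic perturbation. It is additive, and it vanishes for disjoint curves and for two closed curves.

Let $L_{ij}$ be the walk from $u_i$ through $o$ to $v_j$ along $T$. Two such walks with four distinct ends have intersection number 1 exactly when the corresponding chords cross. Let $\Delta_{ij}=Q_{ij}+L_{ij}$, a closed walk. For distinct $i,j,k$, say that $\Delta_{ij}$ *splits* $k$ if $\Delta_{ij}\cdot L_{kk}=1$. We claim:

$$\text{among any three pairs, two cross, or some }\Delta_{ij}\text{ splits the third pair.}\tag{4.1.2}$$

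Suppose that the pairs $1,2,3$ violate this. Expand the equation $\Delta_{ij}\cdot\Delta_{ji}=0$. By Step 2 and Lemma 2.3 only one term remains, so $L_{ij}\cdot L_{ji}=0$. Thus the chords $u_iv_j$ and $u_jv_i$ do not cross, and by assumption neither do $u_iv_i$ and $u_jv_j$. Hence the terminals of any two of our pairs alternate between $u$'s and $v$'s.

It follows that all six terminals alternate. No pair occupies opposite positions among the six, since the other two pairs would then fail to alternate. After relabeling, and possibly reversing the direction, the cyclic order is

$$u_1,\ v_1,\ u_2,\ v_2,\ u_3,\ v_3.$$

Let $\{i,j,k\}=\{1,2,3\}$. We have $L_{ij}\cdot L_{kk}=0$, and $\Delta_{ij}$ does not split $k$. Therefore $Q_{ij}\cdot T_{u_k}=Q_{ij}\cdot T_{v_k}$. By Step 2 one of these numbers is zero, so both are. Thus $Q_{ij}\cdot T_x=0$ for each of the four terminals $x\ne u_i,v_j$ of the triple.

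Expanding $\Delta_{12}\cdot\Delta_{23}=0$ now gives $Q_{12}\cdot Q_{23}=L_{12}\cdot L_{23}=1$. By cyclic symmetry, $Q_{12},Q_{23},Q_{31}$ meet pairwise. This contradicts Lemma 2.3 and proves (4.1.2).

*Step 4. Counting.* Put $M=400(1+9\rho/\eta)^2$. Since shortest paths are unique, any two of $T_{u_i},T_{v_j},Q_{ij}$ intersect in a subpath starting at their common end. So the edges used an odd number of times by $\Delta_{ij}$ form either the empty set or one simple cycle, of length at most $4\rho$. This cycle separates every pair split by $\Delta_{ij}$. By Corollary 3.3, each $\Delta_{ij}$ splits at most $M$ pairs.

To count crossings we use fundamental cycles, as in [11]. Let $T^*$ be the tree on the faces that is dual to the edges outside $T$. For each $k$, choose a path $R_k$ in $T^*$ from a face at $u_k$ to a face at $v_k$. If $R_k$ uses the edge dual to $e$, then the cycle in $T+e$ separates the $k$-th pair. This cycle has length at most $9\rho$. Hence each face lies on at most $3M+3$ paths $R_k$, where the last term accounts for paths with no edges.

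If $R_i$ and $R_j$ are disjoint, the two pairs are joined by disjoint curves in the disc complementary to $T$, so they do not cross. Root $T^*$. Of two intersecting paths, one contains the highest node of the other. So there are at most $N(3M+3)$ crossings.

Now (4.1.2) gives

$$\binom N3\le N(3M+3)(N-2)+N(N-1)M,$$

whence $N\le24M+20$. □

## 5. Constructing a Hamiltonian Circuit

The next theorem takes the place of a bound on the combinatorial rank. Its dependence on the shortest pair lets us treat arcs of very different lengths.

**(5.1) Theorem.** *Let an $\eta$-rigid family in a planar graph consist of $N\ge2$ pairs, of smallest length $A$ and largest length $R$. Then*

$$N\le C_2\,A^2R^2/\eta^4.$$

*Proof.* By Lemma 2.2(a), $\eta\le A$. Let $\ell_1=A$ and $o=u_1$. For $i\ne1$, rigidity gives $d(u_1,v_i)+d(u_i,v_1)\le2R$. So all terminals lie within $3R$ of $o$.

Take $\alpha_i,\beta_i$ from Lemma 2.2(b). The two numbers

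$$\alpha_i+\beta_1-d(u_i,v_1),\qquad\alpha_1+\beta_i-d(u_1,v_i)$$

are non-negative, and their sum is at most $2A$ by Lemma 2.2(a). Also $|h(u_i)-d(u_i,v_1)|\le A$. Therefore the points $\bigl(h(u_i)-\alpha_i,\ h(v_i)-\beta_i\bigr)$ lie in a $4A\times2A$ rectangle. Cover it by at most $91(A/\eta)^2$ squares of side $\eta/3$. If the points of $i,j,k$ lie in one square and $i\ne j$, then

$$\langle u_i,v_j\rangle\ge h(u_i)-\alpha_i+h(v_j)-\beta_j+\eta\ge\langle u_k,v_k\rangle+\eta/3.$$

By Lemma 4.1, each square accounts for at most $C_1(4R/\eta)^2$ pairs. □

**(5.2) The algorithm.**

Input: an $n\times n$ distance matrix $W$.

Output: a Hamiltonian circuit $g\in H_n$.

Algorithm:

1. Compute $g\in S_n$ of weight $a(W)$.
2. If $g$ has one cycle, stop. Otherwise choose a shortest arc $(u_i,v_i)$ in each of its $N$ cycles. A fixed point gives an arc of length 0.
3. Find an exchange $(i_1,\dots,i_L)$ of these pairs with the smallest mean loss $\mu$.
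4. Replace each arc $(u_{i_t},v_{i_t})$ by $(u_{i_t},v_{i_{t+1}})$. This merges $L$ cycles into one. Go to Step 2.

**(5.3) Proof of Theorem 1.1.** Step 1 takes $O(n^3)$ operations. So does Step 3, which is a minimum mean cycle problem [7]. There are fewer than $n$ iterations.

Write $a=a(W)$ and consider an iteration with $N$ cycles. The current permutation has weight at most $a$. The chosen arcs include its shortest arc, whose length is at most $a/n$. The $\lfloor N/2\rfloor+1$ shortest chosen arcs have length at most $2a/N$. If $\mu>0$, they form a $\mu$-rigid family, and Theorem 5.1 gives

$$\frac N2\le C_2\Bigl(\frac an\Bigr)^2\Bigl(\frac{2a}N\Bigr)^2\mu^{-4}.$$

So in every case $\mu\le f(N)$, where $f(N)=C_3\,a\,n^{-1/2}N^{-3/4}$.

The iteration leaves $N-L+1$ cycles. Since $f$ is non-increasing, its loss is

$$L\mu\le2(L-1)f(N)\le2\sum_{m=N-L+2}^Nf(m).$$

These ranges of summation are disjoint for different iterations. The total loss is thus at most $2\sum_{m=2}^nf(m)\le8C_3\,a\,n^{-1/4}$.

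Put $C=8C_3$. If $Cn^{-1/4}\le\delta$, use Algorithm 5.2. Otherwise $n<(C/\delta)^4$, and dynamic programming finds an optimal circuit in $O(n^22^n)=2^{O(\delta^{-4})}$ operations. □

## 6. Two Planar Constructions

In each of our examples the points are matched into *partners* at a common distance $D$, and all other distances are at most $D-1$. Then $a(W)=nD$. For $n\ge4$, a Hamiltonian circuit has at most $n/2$ edges between partners, so

$$c(W)\le nD-n/2.\tag{6.1}$$

**(6.2) Proof of Theorem 1.2(a).** We adapt Fekete's antipodal reduction for Euclidean space [3]. It is NP-complete to decide whether the grid graph induced by a finite set $S\subset\mathbb Z^2$ has a Hamiltonian circuit [6]. We may assume that this graph is connected, that $m=|S|\ge3$, and that $S\subset[-m,m]^2$.

Put $k=2m$ and take two copies of the unit grid on $[-k,k]^2$. Identify each corner $z$ of the first with the corner $-z$ of the second. The resulting graph is planar. Distances within a copy are unchanged, because the two copies have the same distances between corners.

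For $x\in S$, let $u_x,v_x$ be its two copies. Minimizing over the four corners gives

$$d(u_x,v_y)=4k-\|x-y\|_1.$$

Two of our points in the same copy are at distance at most $4m\le4k-2$. So (6.1) applies with $D=4k$. A circuit attains this bound exactly when it uses every edge $u_xv_x$ and all its other edges have the form $v_xu_y$ with $\|x-y\|_1=1$. Such a circuit exists if and only if the grid graph on $S$ is Hamiltonian.

Since $c(W)$ is an integer bounded by a polynomial in $m$, a fully polynomial scheme would compute it exactly. □

**(6.3) Proof of Theorem 1.2(b).** Consider $k$ non-vertical lines in the plane with distinct slopes. Identify each cell of their arrangement with the set of lines below it. We use the following result of Pinchasi and Rote [13], which rests on [1] and is stated here after point–line duality: *the lines can be chosen so that there is a family $\mathcal F$ of $k^{2-o(1)}$ cells, none of whose sets contains another.*

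Let $H$ be the adjacency graph of the cells, with unit edges. It is planar, and the distance between $I$ and $J$ is $|I\triangle J|$. The $2k$ unbounded cells lie on its outer face, and the cell opposite to an unbounded cell $P$ is the complementary set $\bar P$.

*One block.* Put $\lambda=2k+1$ and $D=2k+2+\lambda$. Take a copy $H'$ of $H$, and join each unbounded $P\in H$ to $\bar P\in H'$ by an edge of length $\lambda$. The graph is planar, since $P\mapsto\bar P$ preserves the cyclic order. For $I\in\mathcal F$, attach a leaf $u_I$ to $I\in H$ by an edge of length $k+1-|I|$, and a leaf $v_I$ to $I\in H'$ by an edge of length $|I|+1$.

The shortest route from $u_I$ to $v_J$ that crosses to $H'$ once, at $P$, has length

$$D+|J|-|I|+|I\triangle P|-|J\triangle P|.$$

For $I=J$ this equals $D$, and no path is shorter. Indeed, the function equal to $|I\triangle K|$ at $K\in H$ and to $\lambda+k-|I\triangle K|$ at $K\in H'$ changes along each edge by at most its length.

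For $I\ne J$, follow a generic ray from the cell $J$ through the cell $I$. It ends in an unbounded cell $P$ with $|J\triangle P|=|J\triangle I|+|I\triangle P|$. Hence

$$d(u_I,v_J)\le D-2|I\setminus J|\le D-2.$$

*Gluing the blocks.* Let $x$ be the bottom cell of $H$ and $y$ the top cell of $H'$. They are joined by an edge of length $\lambda$. Every $u_I$ is at distance $k+1$ from $x$, and every $v_I$ is at distance $k+1$ from $y$.

Take $k$ blocks, numbered $b=1,\dots,k$. In block $b$, replace the edge $xy$ by two paths: $x,s,y$ with edge lengths $b,\lambda-b$, and $x,t,y$ with edge lengths $\lambda-b,b$. Identify all the vertices $s$, and all the vertices $t$. The result is planar, because $s$ and $t$ share a face in each block. Distances within a block are unchanged, because $d(s,t)=\lambda$ in every block.

Consider terminals in blocks $b$ and $b'$. Two $u$'s are joined through $s$, and two $v$'s through $t$, by a walk of length $2k+2+b+b'\le D-1$. If $b\ne b'$, a $u$ and a $v$ are joined through $s$ or $t$ by a path of length $D-|b-b'|$.

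We obtain $k^{3-o(1)}$ pairs of partners at distance $D=4k+3$, with all other distances at most $D-1$. Given an even $n$, take the least $k$ that supplies $n/2$ pairs, and keep exactly $n/2$. By (6.1), the relative gap is at least $1/(2D)\ge n^{-1/3-o(1)}$. □

## 7. Graphs Excluding a Minor

We use the following theorem of Bourneuf and Pilipczuk [4]: *for all $t$ and $\epsilon>0$ there is a computable $L$ such that, for every $r>0$, no edge-weighted graph without a $K_t$ minor has pairs $(u_1,v_1),\dots,(u_L,v_L)$ with $d(u_i,v_i)>(1+\epsilon)r$ for all $i$ and $d(u_i,v_j)\le r$ for all $i<j$.*

**(7.1) Proof of Theorem 1.3(a).** Put $N_0=2^L\lceil1/\epsilon\rceil$. We claim that among $N_0$ pairs of length at most $R$, where $R>0$, some exchange of two pairs has loss at most $4\epsilon R$.

Suppose not. There are $2^L$ pairs with lengths in an interval $[\rho,\rho+\epsilon R]$, where $\rho\le R$. For any two of them, one of $d(u_i,v_j)$ and $d(u_j,v_i)$ is less than $r=\rho-\epsilon R$. In particular $r>0$, and $\rho>(1+\epsilon)r$. Choosing a short direction for each two pairs defines a tournament. It has a transitive subtournament on $L$ vertices, contradicting the quoted theorem.

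Now fix $0<\theta<1$, put $\epsilon=\theta^2$, and let $n\ge2N_0/\theta$. We use the notation of (5.3). By Lemma 2.2(a) we always have $\mu\le a/n$. So the iterations with $N\le\theta n$ lose at most $2\theta a$ in total.

When $N>\theta n$, at least $N_0$ chosen arcs have length at most $2a/(\theta n)$, and the claim gives $\mu\le4\theta a/n$. These iterations lose at most $8\theta a$ in total.

Thus the relative error is at most $10\theta$. For $n<2N_0/\theta$ the approximation scheme uses dynamic programming. □

**(7.2) Proof of Theorem 1.3(b).** We use a doubling construction of the kind found in [17]. Take two complete binary trees of height $q$ with unit edges, and write $U_w,V_w$ for the two copies of a node $w$. Leaves have height 0. For siblings $w,w'$ of height $j$, add edges $U_wV_{w'}$ and $U_{w'}V_w$ of length $3q-2j$.

If all the edges $U_wV_w$ were also added, the graph would consist of copies of $K_{3,3}$ glued along edges in a tree-like way. So its treewidth is at most 3.

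Our points are the $U_i,V_i$ for leaves $i$. Distances within a tree are at most $2q$, and $d(U_i,V_j)\le3q$ for $i\ne j$.

A path from $U_i$ to $V_i$ uses an odd number of the added edges. If it uses at least three, its length is at least $3(q+2)$. If it uses one, then one of the two siblings involved is neither $i$ nor an ancestor of $i$, so the length is at least $3q+2$. This value is attained.

Thus partners are at distance $3q+2$ and all other distances are at most $3q$. Hence $a(W)=(3q+2)n$ and $c(W)\le a(W)-n$. □

## 8. Remarks

Theorem 1.3(a) and the hardness of the general metric case give a complete picture for minor-closed classes of graphs. Unless P = NP, the longest circuit problem in the metrics of such a class has a polynomial time approximation scheme if and only if the class omits some graph.

The gap between the exponents $1/4$ and $1/3$ arises in one place. A single block of (6.3), with $o=s$, shows that the exponent 2 in Lemma 4.1 is best possible. The proof of Theorem 5.1 applies that lemma to $O((A/\eta)^2)$ groups of pairs, while the example has only about $A/\eta$ blocks. We do not know whether a linear number of groups always suffices.

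## References

The preprints [5] and [8] are cited from memory, for credit only. No proof depends on them.

1. J. Balogh, O. Regev, C. Smyth, W. Steiger and M. Szegedy, Long monotone paths in line arrangements, *Discrete Comput. Geom.* **32** (2004), 167–176.
2. A. I. Barvinok, Two algorithmic results for the traveling salesman problem, *Math. Oper. Res.* **21** (1996), 65–84.
3. A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger and R. Woodroofe, The geometric maximum traveling salesman problem, *J. ACM* **50** (2003), 641–664.
4. R. Bourneuf and M. Pilipczuk, Bounding ε-scatter dimension via metric sparsity, *Proc. SODA*, 2025.
5. V. Fredslund-Hansen, S. Mozes and O. Weimann, A tight bound for facial distance patterns in planar graphs, preprint, 2026.
6. A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter, Hamilton paths in grid graphs, *SIAM J. Comput.* **11** (1982), 676–686.
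7. R. M. Karp, A characterization of the minimum cycle mean in a digraph, *Discrete Math.* **23** (1978), 309–311.
8. K. Kluk, H. Le, W. Nadara, M. Pilipczuk, H. Tierno and Vinayak, A polynomial coreset for furthest neighbor in planar metrics, preprint, 2026.
9. Ł. Kowalik and M. Mucha, Deterministic 7/8-approximation for the metric maximum TSP, *Theoret. Comput. Sci.* **410** (2009), 5000–5009.
10. J. Li and M. Parter, Planar diameter via metric compression, *Proc. STOC*, 2019.
11. R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* **36** (1979), 177–189.
12. S. Oh, A. Postnikov and D. E. Speyer, Weak separation and plabic graphs, *Proc. London Math. Soc.* **110** (2015), 721–754.
13. R. Pinchasi and G. Rote, On the maximum size of an anti-chain of linearly separable sets and convex pseudo-discs, *Israel J. Math.* **172** (2009), 337–348.
14. J. Scott, Quasi-commuting families of quantum minors, *J. Algebra* **290** (2005), 204–220.
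15. A. I. Serdyukov, An asymptotically exact algorithm for the traveling salesman problem for a maximum in Euclidean space (Russian), *Upravlyaemye Sistemy* **27** (1987), 79–87.
16. V. Shenmaier, Efficient PTAS for the maximum traveling salesman problem in a metric space of fixed doubling dimension, arXiv:2012.08379.
17. M. Sokołowski, Bounds on half graph orders in powers of sparse graphs, *Electron. J. Combin.* **30** (2023).
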